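# The Price of Unknown Attack Parameters in Distributed Quickest Detection over Noisy Links Is 9/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest attack detection is studied in a sensor network without a fusion center. The measurements are quantized, the pre-attack and post-attack distributions both contain unknown parameters, and neighbors communicate over power-limited Gaussian links. For a false alarm period $\kappa$, the detection delay is asymptotically at least $\log\kappa$ divided by a minimum cut, to which sensors contribute Kullback–Leibler divergences and edges contribute twice their signal-to-noise ratio. On every connected network we construct a protocol that attains this bound with the edge terms multiplied by $8/9$, at all sensors and for all attacks simultaneously. We then prove that $8/9$ is the best possible constant: on long rings, every protocol needs asymptotically $9/8$ times the cut-set delay before all sensors have detected the worst attack. The loss disappears if the attack is known in advance, or if the pre-attack distribution is known and only one sensor has to decide.

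## I. Introduction

A sensor network without a fusion center (FC) must notice a data injection attack using only messages between neighbors. Zhang and Wang [1] posed this as a quickest detection problem with one-bit measurements, some tamper-proof sensors, and two kinds of unknown parameters: the quantity being estimated and the injected values. They approximated a generalized CUSUM test by running consensus, and their simulations show performance comparable to that of an FC.

In [1] the sensors exchange real numbers without error. Communication is then no real constraint, since all raw data could be forwarded with a bounded lag. The cost of being distributed appears once the links have noise and finite power. Any message that supports an alarm may then have been produced by noise, so the false alarm requirement bears on the links as well as on the measurements.

Unknown parameters create a specific difficulty here. A link is most reliable when it uses two antipodal signals for "attack" and "no attack", but these signals do not say which attack is meant. On a ring, each half may come to believe that the attacked sensor lies in the other half. The halves then confirm each other indefinitely, although no attack has occurred. Spending power on a description of the attack breaks this echo, but it weakens the alarm. In this paper we determine the optimal compromise.

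### A. Summary of Results

Let $\Gamma^\lambda_j(q)$ be the minimum cut defined in (4) for sensor $j$ and attack $q$, in which an edge with signal-to-noise ratio $P_e$ has weight $2\lambda P_e$.

First, no protocol has a delay below $(1-o(1))\log\kappa/\Gamma^1_j(q)$ (Theorem 1). On every connected network, a single protocol has delay at most $(1+o(1))\log\kappa/\Gamma^{8/9}_j(q)$ for all $j$ and $q$ (Theorem 2). It is therefore always within a factor $9/8$ of optimal, and it matches an FC with noiseless access to all data under an explicit condition on the link powers.

Second, the constant $8/9$ cannot be increased (Theorem 4). This converse covers arbitrary nonlinear, interactive and randomized protocols, and it applies to the model of [1]. It determines the optimal delay for all sensors of a ring to raise their alarms, in the limit of long rings.

Third, the loss needs both unknown parameters and many deciding sensors. The bound $\Gamma^1_j$ is attained for a known attack (Remark 1). With a known pre-attack distribution, it is also attained for all attacks at any one designated sensor (Theorem 3).

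The sharpness of $8/9$ concerns the time at which the last sensor raises its alarm. For the mean delays of individual sensors we prove that some loss is unavoidable (Corollary 3), but we do not determine its exact size.

### B. Related Work

We use the criterion of Lorden [2] and the window argument of Lai [3]. The centralized lower bound for composite pre-change classes is given in [4]. Consensus-based detection over noiseless links is studied in [1], [5], [6]. Requiring all local detectors to agree goes back to Mei [7].

For noisy links, [8] treats change detection at an FC over a Gaussian multiple-access channel. Jakovetić, Moura and Xavier [9] bound the error exponent of a linear consensus detector for known hypotheses. The closest work is that of Ling and Scarlett [10], who send one of finitely many messages from one source to one destination through a noisy network. Their max-flow bounds on the error exponent match for two messages and pairwise reversible channels, and are within a factor of four in general. We know of no earlier sharp result for unknown parameters with every node deciding.

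Several ideas below are borrowed. Guessing first and verifying afterwards is the principle of Yamamoto and Itoh [11], and the value of a noisy reverse link for Gaussian error exponents is studied in [12]. Local verification of a global claim, and the gluing of two executions on a cycle, come from proof labeling schemes [13], [14]. Extracting a homogeneous subcode before averaging distances is the method of zero-rate converses [15], [16]. Our CUSUM test is calibrated as in [17].

The rest of the paper is organized as follows. Section II states the problem and Section III gives the cut-set bound. Section IV constructs the protocols, and Section V proves that $8/9$ is optimal. Section VI evaluates an example and Section VII concludes.

## II. Problem Statement and Background

### A. Problem Statement

The network is a connected undirected graph on a set $\mathcal N$ of $N\ge2$ sensors. In slot $t$, sensor $i$ observes $U_i(t)$ in a finite set $\mathcal U_i$, independently across sensors and slots. Before the attack time $\nu$, the vector of laws is an unknown $p=(p_i)$ in a known nonempty class $\mathcal P$. From slot $\nu$ on, it is an unknown $q=(q_i)$. All $p_i$ and $q_i$ have full support.

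The model of [1] is the case $\mathcal U_i=\{0,1\}$ and
$$p_i(1)=1-F(\tau-\theta),\qquad q_i(1)=1-F(\tau-\theta-\mu_i).$$
Here $F$ is the noise distribution function, $\tau$ is the quantizer threshold, and $\theta$ is unknown. The injected value $\mu_i$ is zero at secure sensors and at least $b$ at the others.

Each edge carries one link in each direction. Link $e$ has output
$$Y_e(t)=X_e(t)+Z_e(t),$$
with independent standard Gaussian noises. Both links of an edge have the same power $P_e>0$. For every realization and every interval of $n$ slots, we require
$$\sum_{t\text{ in the interval}}X_e(t)^2\le nP_e+B. \tag{1}$$
Thus a transmitter gains energy at rate $P_e$ and can store an amount $B$. We assume $B=B_\kappa\to\infty$ and $B_\kappa=o(\log\kappa)$. Some limit on storage is needed, since otherwise a sensor could save for an arbitrarily reliable alarm.

In a *protocol*, $X_e(t)$ is a function of the sender's past measurements, link outputs and private random numbers. Sensor $j$ raises its alarm at a stopping time $T_j\geq 1$ of its own observations, and keeps communicating afterwards. The network, $\mathcal P$ and $\kappa$ are known to all sensors.

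### B. Quickest Detection

A protocol is *admissible* if it satisfies (1) and
$$\inf_{p\in\mathcal P}\mathbb E_p\Big[\min_j T_j\Big]\ge\kappa \tag{2}$$
when no attack occurs. For a nonempty set $\mathcal J$ of sensors, Lorden's delay is
$$J_{\mathcal J}(q)=\sup_{\nu\ge1}\ \operatorname{ess\,sup}\ \mathbb E_{\nu,q}\Big[\big(\max_{j\in\mathcal J}T_j-\nu+1\big)^+\,\Big|\,\mathcal F_{\nu-1}\Big], \tag{3}$$
where $\mathcal F_t$ is the history of the whole network. We write $J_j$ when $\mathcal J=\{j\}$. All pre-attack laws have the same null sets on $\mathcal F_{\nu-1}$, so (3) does not depend on $p$. Samples from an initial secure period, as in [1], may be included in $\mathcal F_0$. Our lower bounds allow them and our protocols do not need them.

For $S\subseteq\mathcal N$, let $P(\partial S)$ be the sum of $P_e$ over the edges with exactly one end in $S$. Define
$$\Gamma_j^\lambda(q)=\inf_{p\in\mathcal P}\ \min_{S\ni j}\Big\{\sum_{i\in S}D(q_i\|p_i)+2\lambda P(\partial S)\Big\},\qquad \Gamma^\lambda_{\mathcal J}=\min_{j\in\mathcal J}\Gamma_j^\lambda. \tag{4}$$
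The choice $S=\mathcal N$ gives the centralized rate $\Gamma^{\rm c}(q)=\inf_{p\in\mathcal P}\sum_iD(q_i\|p_i)$. Note that $\Gamma^{8/9}_j\ge\frac89\Gamma^1_j$. Logarithms are natural, and limits are taken as $\kappa\to\infty$ unless stated otherwise.

## III. The Cut-Set Bound

### A. Safe States and Tampered Runs

Let $\bar n=\lceil\log^2\kappa\rceil$. A *state* is a time $\nu$ together with a history up to slot $\nu-1$. It is *safe for $p$* if no sensor has raised an alarm yet and, given this history, the probability under $p$ of any alarm in the next $\bar n$ slots is at most $\bar n/\kappa$.

In a *tampered run* of length $n$, the sensors continue the protocol from a given state, with two changes. Sensor $i$ receives data with a full-support law $r_i$. Link $e$ outputs $\xi_e(t)+Z_e(t)$, where $\xi_e$ is a predictable process with $\|\xi_e\|^2\le nP_e+B$. The probability space may carry auxiliary variables, but the data and noises of each slot are independent of the entire past. Norms are Euclidean over the $n$ slots.

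**Lemma 1.** Consider admissible protocols and $p\in\mathcal P$.

(a) For large $\kappa$ there is a $\nu$ at which the safe states have positive probability.

(b) Fix $\pi>0$ and let $n=O(\log\kappa)$. In a tampered run from a safe state, let $\Omega$ be an event of probability at least $\pi$ on which some sensor raises an alarm within the $n$ slots. Then
$$\log\kappa\le n\sum_iD(r_i\|p_i)+\frac12\sum_{\text{links }e}\mathbb E\big[\|\xi_e-X_e\|^2\,\big|\,\Omega\big]+o(\log\kappa). \tag{5}$$
The last term is uniform over protocols, safe states and processes $\xi_e$.

*Proof:* See the Appendix. ∎

By (a), for any finite list of pairs $(\mathcal J,q)$ we can choose a safe state from which each mean delay is at most the corresponding $J_{\mathcal J}(q)$. We always choose such a state.

The following construction will be used three times. To *embed $S$ in a $q$-run*, add a ghost copy of each sensor outside $S$, started from the same state. Give the ghosts and the sensors of $S$ data with law $q$. The ghosts hear each other and $S$ through fresh noise. On each link entering $S$, let $\xi_e$ be the input of the ghost sender, and leave the links inside $S$ untampered. Then $S$ and the ghosts together have exactly the law of the network under attack $q$.

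### B. The Lower Bound

**Theorem 1.** Every family of admissible protocols satisfies
$$\liminf\frac{J_{\mathcal J}(q)}{\log\kappa}\ge\frac1{\Gamma^1_{\mathcal J}(q)}\qquad\text{for all }\mathcal J\text{ and }q.$$

*Proof:* Fix $j\in\mathcal J$, $p\in\mathcal P$ and $S\ni j$, and put $g=\sum_{i\in S}D(q_i\|p_i)+2P(\partial S)$. Let $n=\lfloor c\log\kappa\rfloor$ with $cg<1$.

Starting from a safe state, embed $S$ in a $q$-run. Give the real sensors outside $S$ data with law $p$ and untampered incoming links. Only links entering $S$ are tampered, and on these $\frac12\|\xi_e-X_e\|^2\le2(nP_e+B)$.

If $j$ raised its alarm within $n$ slots with probability bounded away from zero along a subsequence, (5) would give $\log\kappa\le ng+o(\log\kappa)$, which is false. This probability therefore tends to zero, and $J_{\mathcal J}(q)\ge(1-o(1))n$. Optimizing over $c$, $S$, $p$ and $j$ completes the proof. ∎

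## IV. Distributed Sequential Attack Detection with Unknown Parameters

### A. Epochs and Local CUSUM Statistics

Fix $\eta\in(0,1/5)$ and let $K=\lceil N/\eta\rceil$. Time is divided into epochs of $K+2$ blocks of $L$ slots, so an epoch has length $\ell=(K+2)L$. Communication restarts in every epoch. Each link spends at most $LP_e$ per block, so (1) holds if $B\ge2L\max_eP_e$.

For each $i$, fix a finite set of laws on $\mathcal U_i$ that is $\eta/2$-dense in the norm $\|\cdot\|_1$. Let $\mathcal M$ be the product of these sets. Its elements are called *labels*.

In the first block, each sensor rounds its empirical law to the nearest point of its set. In the second block these estimates are flooded in $N-1$ rounds. In each round, every sensor sends its current table of estimates, using orthogonal signals of energy $LP_e/N$. The number of possible tables does not depend on $L$, so the probability of a decoding error vanishes as $L\to\infty$. Sensor $v$ ends with a label $z^v\in\mathcal M$, resolving any conflicts arbitrarily. The false alarm analysis will assume nothing about these labels.

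In each remaining block $k=1,\dots,K$, each link uses only its first $d$ slots, where $d$ does not depend on $L$. Let $Z_{e,k}\in\mathbb R^d$ be the noise in those slots, and let $\hat p_{i,k}$ be the empirical law of sensor $i$ over the block. Define
$$A_p=\sum_{k=1}^K\Big[L\sum_iD(\hat p_{i,k}\|p_i)+\frac12\sum_{\text{links }e}\|Z_{e,k}\|^2\Big].$$

Under $p$, each type $\hat p$ has probability at most $e^{-LD(\hat p\|p_i)}$, and there are at most $(L+1)^{|\mathcal U_i|}$ types [18]. Also $\mathbb E\,e^{(1-\eta)\|Z_{e,k}\|^2/2}=\eta^{-d/2}$. By independence,
$$\mathbb E_p\,e^{(1-\eta)A_p}\le e^{\phi},\qquad \phi=K\sum_i|\mathcal U_i|\log(L+1)+\frac{Kd}{2}\,\#\{\text{links}\}\log\frac1\eta. \tag{6}$$

Call an epoch under attack $q$ *good* if the flooding has no error, every empirical law is within $\eta/2$ of the corresponding $q_i$, and $\|Z_{e,k}\|\le\eta^2\sqrt{LP_e}$ for all $e$ and $k$. In a good epoch all sensors hold one label $z$, and $\|z_i-q_i\|_1\le\eta$ for all $i$. Choose $L$ so large that $\phi\le\eta\ell$ and that, for every $q$, an epoch is good with probability at least $1-\eta$.

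**Lemma 2.** Suppose that in each epoch sensor $j$ computes a score $G_j\in[0,G_{\max}]$ with two properties:

(i) $(1-\eta)G_j\le A_p$ for every $p\in\mathcal P$ and every realization;

(ii) $G_j\ge(K-N)Lg_j$ in every good epoch under $q$.

With $H_j(0)=0$, let
$$H_j(n)=\max\{H_j(n-1),0\}+\Delta_j(n),\qquad \Delta_j(n)=(1-\eta)^2G_j(n)-\phi,$$
and let $j$ raise its alarm after the first epoch $n$ with $H_j(n)\ge\log(N\kappa)$. Then (2) holds. If $g=\min_{j\in\mathcal J}g_j$ satisfies $(1-5\eta)g>\eta$, then
$$J_{\mathcal J}(q)\le\ell+\frac{\log(N\kappa)+G_{\max}}{(1-5\eta)g-\eta}. \tag{7}$$

*Proof:* Without an attack the epochs are i.i.d., and $\mathbb E_pe^{\Delta_j}\le1$ by (i) and (6). Let $R_j(0)=0$ and $R_j(n)=(1+R_j(n-1))e^{\Delta_j(n)}$. Then $R_j(n)\ge e^{H_j(n)}$ for $n\geq1$, and $\sum_jR_j(n)-Nn$ is a supermartingale. If the first epoch $n^*$ with an alarm has finite mean, optional stopping and Fatou's lemma give $N\,\mathbb E_pn^*\ge N\kappa$. This proves (2).

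After an attack, a new epoch starts within $\ell$ slots. From then on, for all $j\in\mathcal J$, the increments $\Delta_j$ dominate the i.i.d. variables
$$\Delta_*=(1-\eta)^2(K-N)Lg\,\mathbb 1\{\text{good}\}-\phi.$$
These are at most $G_{\max}$. Since $(K-N)/(K+2)\ge1-2\eta$, their mean is at least $\ell[(1-5\eta)g-\eta]$. Whatever the history, every sensor in $\mathcal J$ has raised its alarm once their sum reaches $\log(N\kappa)$. Wald's identity gives (7). ∎

The constants $\ell$ and $G_{\max}$ will not depend on $\kappa$ or $q$. We let $\eta\to0$ so slowly with $\kappa$ that both are $o(\log\kappa)$ and $2L\max_eP_e\le B_\kappa$. Then (7) yields
$$\limsup\frac{J_{\mathcal J}(q)}{\log\kappa}\le\frac1{\min_{j\in\mathcal J}\liminf_{\eta\to0}g_j} \tag{8}$$
whenever the denominator is positive. It remains to design the scores.

### B. Signals for Agreement and Dissent

Let $d=|\mathcal M|+1$, and let $\mathbf e_0$ and $\mathbf e_z$, $z\in\mathcal M$, be an orthonormal basis of $\mathbb R^d$. A sensor that supports label $z$ sends a multiple of the unit vector
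$$x_z=\tfrac13\mathbf e_0+\beta\,\mathbf e_z,\qquad\beta=\sqrt{8/9}.$$
One ninth of the energy goes to a common alarm, and the rest names the attack.

A sensor that has rejected its label reflects what it last heard. For $y\in\mathbb R^d$, let $y_\perp$ be the component orthogonal to $\mathbf e_0$, let $\rho=\|y_\perp\|$, and define the unit vector
$$\psi(y)=\begin{cases}-\sqrt{1-\rho^2}\,\mathbf e_0-y_\perp,&\rho\le1,\\ -y_\perp/\rho,&\rho>1.\end{cases}$$

**Lemma 3.** For all labels $z\ne z'$ we have $\|x_z-x_{z'}\|=4/3$. For every label $z$ and every $y$,
$$\tfrac12\|y-x_z\|^2+\tfrac12\|\psi(y)-x_z\|^2\ge\tfrac{16}9. \tag{9}$$

*Proof:* The first claim is the identity $2\beta^2=16/9$. For the second, put $t=\langle y,\mathbf e_z\rangle\le\rho$. Then
$$\tfrac12\|y-x_z\|^2\ge\tfrac12\rho^2-\beta t+\tfrac49.$$
If $\rho\le1$, the second term of (9) equals $1+\frac13\sqrt{1-\rho^2}+\beta t$, which is at least $\frac43-\frac13\rho^2+\beta t$. The sum is at least $\frac{16}9+\frac16\rho^2$.

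If $\rho>1$, the second term equals $1+\beta t/\rho$. The sum is at least $\frac{13}9+\frac12\rho^2-(\rho-1)\ge\frac{13}9+\frac12>\frac{16}9$. ∎

Lemma 3 prices the two ways in which noise can hide a disagreement across an edge. If the two ends support different labels, both directions must be corrupted. If one end dissents, the noise can blur what it hears or distort its reply, and (9) shows that no combination is cheaper.

### C. Verification at Every Sensor

In blocks $k=1,\dots,K$, inputs and outputs on link $e$ are measured in units of $\sqrt{LP_e}$. If $x$ is sent and $y$ is received, then $\frac12\|Z_{e,k}\|^2=\frac12LP_e\|y-x\|^2$.

Let $O_k$ be the set of sensors that are *on* after block $k$, with $O_0=\mathcal N$. Block $k$ proceeds as follows.

1. Each $v\in O_{k-1}$ sends $x_{z^v}$ to all its neighbors.
2. Each $u\notin O_{k-1}$ sends $\psi(y)$ to each neighbor $v$, where $y$ is what $u$ received from $v$ in block $k-1$.
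3. A sensor $v\in O_{k-1}$ stays on if and only if $\|\hat p_{v,k}-z^v_v\|_1\le2\eta$ and every vector it received in this block is within $\eta$ of $x_{z^v}$.

Let $D_\eta(z_i\|p_i)$ be the infimum of $D(r\|p_i)$ over laws $r$ with $\|r-z_i\|_1\le2\eta$. Define
$$\gamma_j(z)=\inf_{p\in\mathcal P}\min_{S\ni j}\Big\{\sum_{i\in S}D_\eta(z_i\|p_i)+\big(\tfrac{16}9-3\eta\big)P(\partial S)\Big\}.$$
Sensor $j$ uses the score
$$G_j=(K-N)L\,\gamma_j(z^j)\,\mathbb 1\{j\in O_K\},$$
which is bounded because $\mathcal M$ is finite.

**Theorem 2.** On every connected network and for every class $\mathcal P$, this family of protocols is admissible and satisfies
$$\limsup\frac{J_{\mathcal J}(q)}{\log\kappa}\le\frac1{\Gamma^{8/9}_{\mathcal J}(q)}\qquad\text{for all }\mathcal J\text{ and }q.$$

*Proof:* We check the two conditions of Lemma 2.

*Condition (i).* Fix $p\in\mathcal P$ and a realization with $j\in O_K$, since otherwise $G_j=0$. Put $z=z^j$ and $S_k=\{v\in O_k:z^v=z\}$, so that $j\in S_k$. The sets $O_k$ decrease, so at least $K-N$ blocks have $O_k=O_{k-1}$. To each such block we charge a part of $A_p$.

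Each $i\in S_k$ passed its data check, so $LD(\hat p_{i,k}\|p_i)\ge LD_\eta(z_i\|p_i)$. Now consider an edge of power $P_e$ joining $v\in S_k$ to $u\notin S_k$. There are two cases.

- If $u\in O_k$, then $z^u\ne z$. In block $k$ each end sent the signal of its own label and received a vector within $\eta$ of that same signal. By Lemma 3, the two noise terms of block $k$ sum to at least
$$LP_e\big(\tfrac43-\eta\big)^2\ge LP_e\big(\tfrac{16}9-3\eta\big).$$

- If $u\notin O_k=O_{k-1}$, then $k\ge2$. In block $k-1$, sensor $v$ sent $x_z$ and $u$ received some $y$. In block $k$, sensor $u$ sent $\psi(y)$ and $v$ received a vector within $\eta$ of $x_z$. Since $\|\psi(y)-x_z\|\le2$, these two noise terms sum to at least
$$LP_e\big(\tfrac12\|y-x_z\|^2+\tfrac12\|\psi(y)-x_z\|^2-2\eta\big)\ge LP_e\big(\tfrac{16}9-3\eta\big).$$

No noise term is charged twice. Indeed, the noise on a link in block $k$ can be charged only to block $k$ if its receiver is in $O_k$, and only to block $k+1$ otherwise. Each of the selected blocks thus receives at least $L\gamma_j(z)$, and $A_p\ge G_j$.

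*Condition (ii).* In a good epoch all labels agree and, by induction on $k$, every check is passed. We may therefore take $g_j$ to be the minimum of $\gamma_j(z)$ over labels with $\|z_i-q_i\|_1\le\eta$ for all $i$.

For these labels, each $r$ in the definition of $D_\eta$ is within $3\eta$ of $q_i$. Hence $r\ge(1-\eta')q_i$ entrywise, where $\eta'=3\eta/\min_{i,u}q_i(u)$. Writing $\mathsf H$ for entropy,
$$D(r\|p_i)\ge(1-\eta')\big[D(q_i\|p_i)+\mathsf H(q_i)\big]-\mathsf H(r).$$
The entropy terms cancel as $\eta\to0$, uniformly in $p_i$. Thus $\liminf_{\eta\to0}g_j\ge\Gamma_j^{8/9}(q)$, and (8) completes the proof. ∎

When the minimum in (4) is attained by the whole network, Theorems 1 and 2 coincide. This gives a condition for the goal of [1] to be met over noisy links.

**Corollary 1.** Suppose that $\frac{16}9P(\partial S)\ge\Gamma^{\rm c}(q)>0$ for every nonempty proper subset $S$. Then the protocol has $J_j(q)\sim\log\kappa/\Gamma^{\rm c}(q)$ at every sensor $j$.

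**Remark 1.** If $q$ is known in advance, give every sensor the label $q$, and use $x_q=\mathbf e_0$ and $\psi\equiv-\mathbf e_0$. The first case in the proof never occurs, and the second yields $2-2\eta$ in place of $\frac{16}9-3\eta$. The same argument then attains $\Gamma^1_{\mathcal J}(q)$.

### D. A Single Deciding Sensor

Next we keep the attack unknown, but let one sensor act as an FC that is reached through the noisy links.

**Theorem 3.** Let $\mathcal P=\{p\}$ and fix $j$. There is an admissible family in which only $j$ raises alarms and $\limsup J_j(q)/\log\kappa\le1/\Gamma^1_j(q)$ for every $q$.

*Proof:* Take $d=\lceil1/\eta\rceil$. In each of its $d$ slots, link $e$ sends $\pm\sqrt{LP_e/d}$. A plus sign is a *token* of value $\upsilon_e=2LP_e/d$. The receiver counts a token when the output is at least $(1-\eta)\sqrt{LP_e/d}$. A token that is counted but was not sent requires a noise sample with $Z^2/2\ge(1-\eta)\upsilon_e$.

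Let $I_v(k)$ be $LD(\hat p_{v,k}\|p_v)$ plus the value of the tokens that $v$ counts in block $k$. In block $k+1$, each $v\ne j$ sends
$$\min\{d,\lfloor\chi_eI_v(k)/\upsilon_e\rfloor\}$$
tokens on each outgoing link $e$. The fractions $\chi_e\ge0$ depend on $z^v$ and sum to at most one. No tokens are sent in block 1 or by $j$. Put $G_j=\sum_kI_j(k)$, which is bounded, and give all other sensors score zero.

No sensor forwards more value than it has received. Summing the $I_v(k)$ over all $v$ and $k$ therefore shows that $G_j$ is at most the total of the data terms plus the value of the tokens counted but not sent. Hence $(1-\eta)G_j\le A_p$, whatever the labels are. This is condition (i).

To choose the fractions for a label $z$, join a source to each $v$ with capacity $D(z_v\|p_v)$, and give link $e$ capacity $2P_e$. By the max-flow min-cut theorem [19], there is a flow $f$ to $j$ of value $\Gamma^1_j(z)$. We may take it acyclic, with no flow leaving $j$. Let $f_v$ be the total flow entering $v$. For a link $e$ leaving $v$, put $\chi_e=f_e/f_v$, or zero if $f_v=0$.

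In a good epoch all sensors use the same flow, and every token sent is counted. Each data term is at least $L[D(z_v\|p_v)-o_\eta(1)]$, where $o_\eta(1)\to0$ as $\eta\to0$. Rounding loses at most $2LP_e\eta$ per link. Induction along the acyclic flow gives $I_v(k)\ge L[f_v-o_\eta(1)]$ whenever $k$ exceeds the number of links on every flow path ending at $v$. This covers all $k\ge N$.

Thus (ii) holds with $g_j=\Gamma_j^1(q)-o_\eta(1)$, and (8) applies. ∎

This argument works because evidence is moved but never copied. When all sensors must decide, evidence has to be copied, and a copy can return to its origin.

## V. Optimality of the Constant 8/9

**Theorem 4.** For every $\varepsilon>0$ there is an $N_0$ with the following property. Let the network be a ring with $P_e=P$, let $p\in\mathcal P$, and let $\mathcal T$ be a set of at least $N_0$ sensors. For each $s\in\mathcal T$, let $q^s$ be an attack with $\sum_{i\ne s}D(q_i^s\|p_i)\le\delta$. Then every family of admissible protocols satisfies
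$$\liminf\ \max_{s\in\mathcal T}\frac{J_{\mathcal N}(q^s)}{\log\kappa}\ge\frac1{(\frac{32}9+\varepsilon)P+2\delta}. \tag{10}$$

*Proof:* Let $n=\lfloor c\log\kappa\rfloor$, with $c>0$ smaller than the right side of (10). Start from a state that is safe for $p$. Let $\Omega_s$ be the event that, under attack $q^s$, all sensors raise their alarms within $n$ slots. We prove that
$$\min_{s\in\mathcal T}\Pr(\Omega_s)\to0, \tag{11}$$
which implies (10). Suppose instead that, along a subsequence, all these probabilities are at least some $\pi>0$.

Put $V=nP+B$. Let $X^s_e\in\mathbb R^n$ be the input of link $e$ under attack $q^s$, and define
$$m^s_e=V^{-1/2}\,\mathbb E[X_e^s\mid\Omega_s],\qquad\|m^s_e\|\le1.$$
Number the sensors $1,\dots,N$ around the ring. Let $a^+$ be the link from $a$ to $a+1$, and let $a^-$ be its reverse. For $a<a'$, the arc $\{a+1,\dots,a'\}$ has the four boundary links $a^\pm,a'^\pm$. Write
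$$\Theta=(\log\kappa-2n\delta)/V.$$
We bound $\Theta$ with two different tampered runs.

*Step 1: Each side blames the other.* Let $S$ be an arc with $s\notin S$ and $s'\in S$. Embed $S$ in a $q^s$-run, and embed its complement in an independent $q^{s'}$-run. Both strongly attacked sensors are ghosts, so the divergences of the real sensors sum to at most $2\delta$.

On each boundary link, $\xi_e-X_e=\pm(X^s_e-X^{s'}_e)$. The event $\Omega_s\cap\Omega_{s'}$ has probability at least $\pi^2$, and the two runs remain independent given this event. Lemma 1 and (1) yield
$$\Theta\le\sum_{e\text{ on the boundary}}\big(1-\langle m^s_e,m_e^{s'}\rangle\big)+o(1). \tag{12}$$
This bound is symmetric in $s$ and $s'$.

*Step 2: The outside hears only an average.* Let $S$ be an arc, and let $\mathcal T'\subseteq\mathcal T$ be nonempty and disjoint from $S$. Let $\bar m_e$ be the average of $m_e^s$ over $s\in\mathcal T'$.

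For $s\in\mathcal T'$, embed $S$ in a $q^s$-run. Give the real sensors outside $S$ data with law $p$. On each link leaving $S$, use the deterministic signal $\xi_e=\sqrt V\,\bar m_e$, and leave the links among the outside sensors untampered. The outside is then independent of the $q^s$-run, and its law does not depend on $s$. Let $\sqrt V\,w_e$ be its mean input on a link $e$ entering $S$, so that $\|w_e\|\le1$.

Given $\Omega_s$, the mean of $\|\xi_e-X_e\|^2/(2V)$ is at most
$$1-\langle m^s_e,w_e\rangle\quad\text{on an entering link},$$
$$\tfrac12\big(1-2\langle m_e^s,\bar m_e\rangle+\|\bar m_e\|^2\big)\quad\text{on a leaving link}.$$
Apply Lemma 1 and average over $s\in\mathcal T'$. Using $-\langle\bar m_e,w_e\rangle\le\|\bar m_e\|\le\frac16+\frac32\|\bar m_e\|^2$, we obtain
$$\Theta\le\sum_{e\text{ entering }S}\big(\tfrac76+\tfrac32\|\bar m_e\|^2\big)+\sum_{e\text{ leaving }S}\tfrac12\big(1-\|\bar m_e\|^2\big)+o(1). \tag{13}$$

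*Step 3: A homogeneous set of locations.* Bound (12) is small when the signals for different attacks are aligned, and (13) is small when they are not. We now find locations at which the same alignment enters both bounds.

Let $\eta=\varepsilon/7$ and $k=\lceil1/\eta\rceil$. To each triple $x<y<z$ in $\mathcal T$, associate the six numbers
$$\langle m^y_{x^\sigma},m^z_{x^\sigma}\rangle,\qquad\langle m^x_{y^\sigma},m^z_{y^\sigma}\rangle,\qquad\langle m^x_{z^\sigma},m^y_{z^\sigma}\rangle,\qquad\sigma\in\{+,-\}.$$
Partition $[-1,1]$ into finitely many intervals of length at most $\eta$, and color the triple by the intervals that contain these numbers.

Ramsey's theorem [20] states that, for a given number of colors, every coloring of the triples of a sufficiently large set has a subset of any prescribed size whose triples all have one color. Choose $N_0$ so that there is such a subset $\mathcal H\subseteq\mathcal T$ with $2k+2$ elements. This $N_0$ depends only on $\varepsilon$.

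Let $g_1^\sigma,g_2^\sigma,g_3^\sigma$ be the numbers of one triple of $\mathcal H$, in the order displayed. Those of every other triple of $\mathcal H$ are within $\eta$ of them. Put
$$\bar g^\sigma=\tfrac14(g_1^\sigma+2g_2^\sigma+g_3^\sigma),\qquad\bar g=\bar g^++\bar g^-.$$

Apply (12) to the arc $\{a+1,\dots,a'\}$, first with elements $a<s<a'<s'$ of $\mathcal H$ and then with elements $s<a<s'<a'$. In both cases the arc contains exactly one of $s,s'$. Up to $4\eta+o(1)$, the two bounds are
$$\sum_\sigma(2-g_1^\sigma-g_2^\sigma)\qquad\text{and}\qquad\sum_\sigma(2-g_2^\sigma-g_3^\sigma).$$
Their average gives
$$\Theta\le4-2\bar g+4\eta+o(1). \tag{14}$$

Next let $a<a'$ be the two middle elements of $\mathcal H$, let $S=\{a+1,\dots,a'\}$, and let $\mathcal T'$ consist of the other $2k$ elements. For $e\in\{a^\sigma,a'^\sigma\}$, expand $\|\bar m_e\|^2$ as the average of $4k^2$ inner products. Of these, $k(k-1)$ are within $\eta$ of $g_1^\sigma$, another $k(k-1)$ are within $\eta$ of $g_3^\sigma$, and $2k^2$ are within $\eta$ of $g_2^\sigma$. The remaining $2k$ lie in $[0,1]$. Therefore
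$$\big|\|\bar m_e\|^2-\bar g^\sigma\big|\le\eta+1/k\le2\eta.$$
The entering links are $a^+$ and $a'^-$, and the leaving links are $a^-$ and $a'^+$. So (13) gives
$$\Theta\le\tfrac{10}3+\bar g+8\eta+o(1). \tag{15}$$

*Step 4: Conclusion.* One third of (14) plus two thirds of (15) eliminates $\bar g$ and gives $\Theta\le\frac{32}9+7\eta+o(1)$. Since $B=o(\log\kappa)$, this means
$$\log\kappa\le n\big[(\tfrac{32}9+\varepsilon)P+2\delta\big]+o(\log\kappa),$$
which contradicts the choice of $c$. ∎

**Corollary 2.** Theorem 2 becomes false if $8/9$ is replaced by any larger constant, even within the model of [1].

*Proof:* In Theorem 4, suppose also that $\Gamma^{\rm c}(q^s)\ge4P$ for all $s$. Every nonempty proper subset of a ring has at least two boundary edges, so $\Gamma^\lambda_{\mathcal N}(q^s)\ge4\lambda P$ for $\lambda\le1$. If $\lambda>8/9$, the claimed bound contradicts (10) once $\varepsilon$ and $\delta/P$ are small.

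To meet these conditions in the model of [1], take a ring with $N_0$ insecure sensors. Let $q^s$ inject a fixed value at $s$ and the value $b$ at the other insecure sensors. As $b\to0$, we have $\delta\to0$ while $\Gamma^{\rm c}(q^s)$ stays bounded away from zero. It suffices to choose $P$ small and then $b$ small. ∎

In this family the cut-set delay tends to $\log\kappa/(4P)$ as $\delta\to0$. Theorems 2 and 4 show that the true minimax delay tends to $9\log\kappa/(32P)$ as the ring grows and $\delta\to0$. The same examples show that the constant $16/9$ in Corollary 1 cannot be increased.

The loss is not an artifact of waiting for the last sensor.

**Corollary 3.** In Theorem 4, let $\mathcal P=\{p\}$, and suppose that $\Gamma^{\rm c}(q^s)\ge4P>(\frac{32}9+\varepsilon)P+2\delta$ for all $s$. Then no admissible family has $J_j(q^s)\le(1+o(1))\log\kappa/\Gamma^1_j(q^s)$ for all $j$ and $s$.

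*Proof:* Suppose that one does, and start from a safe state. Under $q^s$, divide the delay of sensor $j$ by $\log\kappa/\Gamma^1_j(q^s)$. This ratio has mean at most $1+o(1)$. By the proof of Theorem 1, it falls below any fixed number smaller than one with vanishing probability. It therefore tends to one in probability.

Since $\Gamma_j^1(q^s)\ge4P$, we get $\Pr(\Omega_s)\to1$ for every $s$ whenever $c>1/(4P)$. This contradicts (11). ∎

## VI. Numerical Example

We evaluate the formulas for the measurement parameters of [1]: standard Gaussian noise, $\theta=\tau$, and injected value $0.2$. No simulation is involved. Consider a ring of twelve sensors, six of them secure, with $\theta$ unknown.

The secure and attacked sensors output a one with probabilities $0.5$ and $0.5793$, respectively, which gives $\Gamma^{\rm c}\approx0.0380$. By Corollary 1, every sensor matches the centralized delay to first order if $P\ge9\Gamma^{\rm c}/32\approx0.0107$, or $-19.7$ dB.

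Conversely, the data of one sensor can always be explained by some value of $\theta$. Taking $S=\{j\}$ in (4) gives $\Gamma_j^1\le4P$. No protocol can therefore match the centralized delay if $P<\Gamma^{\rm c}/4\approx0.0095$, or $-20.2$ dB. The gap is $10\log_{10}(9/8)\approx0.51$ dB.

## VII. Conclusions

Over Gaussian links, a network without an FC can detect every attack at every sensor within a factor $9/8$ of the cut-set delay, although the pre-attack and post-attack parameters are unknown. No smaller factor holds on all networks for the time until every sensor has detected. The obstruction is the echo that cycles allow, and an optimal response is to name the suspected attack and let dissenting sensors reflect what they hear.

On a particular network the optimum may lie strictly between our two bounds. The corresponding constant for discrete links also remains open. Finally, our blocks and the rings in Theorem 4 are very long, and we have not tried to shorten either.

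## Appendix: Proof of Lemma 1

(a) Let $T=\min_jT_j$, and consider the times $\nu=1+i\bar n$, $i\ge0$, with $\mathbb P_p(T\ge\nu)>0$. Suppose that $\mathbb P_p(T<\nu+\bar n\mid T\ge\nu)>\bar n/\kappa$ for all of them. Then
$$\mathbb E_pT\le\bar n\sum_{i\ge0}\mathbb P_p(T\ge1+i\bar n)<\bar n\sum_{i\ge0}(1-\bar n/\kappa)^i=\kappa,$$
which contradicts (2). So for some $\nu$ this conditional probability is at most $\bar n/\kappa$. It is an average over histories without an alarm, so a set of such histories with positive probability satisfies the same bound.

(b) Let $\mathbb Q$ be the law of the tampered run, and define
$$\Lambda=\sum_{t,i}\log\frac{r_i(U_i(t))}{p_i(U_i(t))}+\sum_e\Big(\langle\xi_e-X_e,Z_e\rangle+\tfrac12\|\xi_e-X_e\|^2\Big).$$
Successive conditioning shows that $d\mathbb Q_0=e^{-\Lambda}d\mathbb Q$ is a probability measure. Under $\mathbb Q_0$, given the past, the variables $U_i(t)$ and $Y_e(t)$ are independent, with laws $p_i$ and $N(X_e(t),1)$. The real sensors therefore perform an untampered run without an attack.

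The state is safe and $n\le\bar n$ for large $\kappa$, so $\mathbb Q_0(\Omega)\le\bar n/\kappa$. By Jensen's inequality,
$$\frac{\bar n}\kappa\ge\mathbb Q(\Omega)\,\mathbb E[e^{-\Lambda}\mid\Omega]\ge\pi\exp\big(-\mathbb E[\Lambda\mid\Omega]\big).$$
Now write
$$\Lambda=n\sum_iD(r_i\|p_i)+\tfrac12\sum_e\|\xi_e-X_e\|^2+W.$$
The term $W$ is a sum of martingale differences under $\mathbb Q$. The energy bounds give $\mathbb EW^2=O(n+B)$, and hence
$$|\mathbb E[W\mid\Omega]|\le\sqrt{\mathbb EW^2/\pi}=O(\sqrt{\log\kappa}).$$
Since $\log(\bar n/\pi)=O(\log\log\kappa)$, inequality (5) follows. ∎
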